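# Finding the Critical Attack Radii of the Mixed Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of wide neural networks rests on the positive definiteness of the *Neural Tangent Kernel* (NTK). Shi et al. (2022) showed that adversarial training replaces the NTK by the *Mixed Tangent Kernel* (MTK), an unsymmetric matrix that pairs clean inputs with adversarial ones. We ask how strong an attack must be to destroy the positivity of this matrix, and we answer the question for infinitely wide ReLU networks. For $N$ points at mutual distance at least $q$ on the sphere $S^d$, there are two worst-case thresholds. In fixed dimension $d\ge3$, positive definiteness is lost at radius $qN^{-1/2+1/(2d)}$, while stability and invertibility survive up to $qN^{-1/2+1/(2d-2)}$. We determine both thresholds for every $d\ge2$, up to constants independent of $N$, $q$ and $d$. The second is also the radius at which adversarial training can depart from natural training, and at which a pruned kernel with the correct MTK can fail to learn. The main tool is a new sampling inequality for separated point sets.

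## 1 Introduction

Small changes to an input can alter the prediction of a deep neural network (Szegedy et al., 2014). The standard defense is *adversarial training* (Madry et al., 2018), which fits the network to perturbed copies $\tilde X$ of the training inputs $X$. Its theory is less developed than that of natural training. There, the outputs of a wide network are driven by the NTK matrix $K=\Theta(X,X)$ (Jacot et al., 2018), and training converges because $K$ is positive definite (Du et al., 2019).

In their work on *Adversarial Winning Tickets* (AWT), Shi et al. (2022) derived the corresponding equation for adversarial training. For the squared loss, after rescaling time, it reads

$$\frac{d}{dt}f_t(X)=-\Theta(X,\tilde X_t)\big(f_t(\tilde X_t)-Y\big).\tag{1}$$

They named $M=\Theta(X,\tilde X)$ the Mixed Tangent Kernel and pruned networks by preserving it. They also suggested that its coupling of clean and adversarial inputs explains why adversarial training achieves clean accuracy. Such an explanation needs $M$ to inherit some positivity from $K$. However, $M$ is not a Gram matrix, and its columns are chosen by an adversary. This leads to our question: *how large can the attack be before the MTK stops being positive?*

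For an unsymmetric matrix the question has three versions, each property implying the next.

1. $M$ is *positive definite* if $Y^TMY>0$ for all $Y\ne0$. Equivalently, a step of (1) from $f=0$ lowers the clean loss to first order, whatever the labels.
2. $M$ is *stable* if its eigenvalues have positive real parts.
3. $M$ is *invertible*. Equivalently, the clean outputs in (1) stall only when the adversarial residual vanishes.

One might expect all three to hold whenever the attack radius is a small fraction of the separation $q$. Table 1 shows that this is false in every dimension $d\ge2$.

| Dimension | Positive definite | Stable or invertible |
|---|---|---|
| $d=2$ | $N^{-1/4}$ | $(\log N)^{-1/2}$ |
| $3\le d\le\log N$ | $d^{-1/4}N^{-\frac12+\frac1{2d}}$ | $d^{-1/4}N^{-\frac12+\frac1{2(d-1)}}$ |
| $d\ge\log N$ | $(\log N)^{-1/4}N^{-1/2}$ | $(\log N)^{-1/4}N^{-1/2}$ |

*Table 1: Worst-case critical attack radius divided by $q$, up to constants independent of $N$, $q$ and $d$.*

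Our contributions are the following.

- We prove matching upper and lower bounds for every entry of Table 1. We also show that the MTK of *every* large dataset becomes indefinite under some attack of radius $O(N^{-1/2-1/(2d)})$.
- We prove a sampling inequality in which control of a function at the data points lowers the effective dimension from $d$ to $d-1$. It accounts for the gap between the two columns.
- We show that below the stability radius, adversarial and natural training have nearly the same outputs on the data at all times, and pruned kernels that preserve natural training also preserve adversarial training. Both statements fail at a constant multiple of this radius.

Section 2 reviews earlier work. Section 3 states the results, Section 4 describes the datasets on which they are attained, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Works

### 2.1 Adversarial Robust Learning

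Gao et al. (2019) and Zhang et al. (2020) prove that adversarial training of wide networks reaches small robust loss on separated spherical data. Tsilivis and Kempe (2022) use the NTK to build attacks, Fu and Wang (2024) use it to study robust overfitting, and Hou et al. (2026) bound the adversarial test risk of natural training. We know of no earlier study of the positivity of the MTK.

The scale $N^{-1/2}$ appears in Vardi et al. (2022), as the relative size of perturbations that fool trained networks on nearly orthogonal data. Our counterexamples use a weak but predictive feature, an idea taken from Tsipras et al. (2019).

### 2.2 Sparse Learning

The lottery ticket hypothesis (Frankle and Carbin, 2019) asks for sparse sub-networks that train as well as the dense one. Liu and Zenke (2020) search for them by matching the NTK, and Shi et al. (2022) by matching the MTK. The error bound of Shi et al. assumes bounded input derivatives and a bounded product of learning rate and training time. We work in the kernel regime, where we can remove both assumptions and locate the radius at which matching stops being sufficient.

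### 2.3 Neural Tangent Kernel

**Symmetric matrices.** The smallest eigenvalue of $K$ on separated data is well studied (Karhadkar et al., 2024). Ball (1992) obtained the order $q/\sqrt d$ for distance matrices. Song (2026) obtained $q/\sqrt{\log N}$ for a ReLU Gram matrix; see also Becchetti et al. (2026). Our Lemma 2 restates these bounds for our kernels and is not new. Decomposing a kernel into Gaussians is likewise classical (Narcowich and Ward, 1991).

**Unsymmetric matrices.** Quak et al. (1993) and Sivakumar and Ward (1993) study radial basis matrices whose centers differ from the nodes. The closest result to ours is by Wenzel and Iske (2025). For Sobolev kernels on $\mathbb R^d$, they show that positive definiteness survives a shift of size $cq$, independently of $N$, provided that all points receive the *same* shift. They leave individual shifts open. We settle the spherical version of that problem for kernels with the smoothness of the Laplace kernel, and find that no radius independent of $N$ exists.

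**Sampling inequalities.** Standard bounds for functions with scattered zeros require the points to fill the domain (Narcowich et al., 2005). Ours requires only separation. It was motivated by the regularity theory of $|f|$, which also exploits cancellation between zeros (Bourdaud and Meyer, 1991; Savaré, 1996). Its proof uses nearest neighbors in cones, as in Yao (1982).

## 3 Positivity of the Mixed Tangent Kernel

We first fix the model, then give the two critical radii, and finally apply them to training and pruning.

### 3.1 Adversarial Training in the Kernel Regime

Let $d\ge2$ and let $S^d\subset\mathbb R^{d+1}$ be the unit sphere. We consider kernels

$$\Theta(x,z)=\kappa(\langle x,z\rangle),\qquad \kappa(u)=\sum_{k\ge0}a_ku^k,\qquad A^{-1}\le(k+1)^{3/2}a_k\le A.\tag{2}$$

This includes the infinite-width NTK of a fully connected ReLU network with at least two hidden layers, or with one hidden layer and biases (Appendix A.1). For these kernels $A$ depends only on the depth and the bias scale. **All constants $c,C$ below are positive and depend only on $A$.**

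Let $N\ge2$ and $0<q\le1$. An *$(N,q)$-dataset* $X=(x_1,\dots,x_n)$ consists of $n\le N$ points of $S^d$ at mutual Euclidean distance at least $q$. An *$\varepsilon$-attack* is any choice of $\tilde x_i\in S^d$ with $|\tilde x_i-x_i|\le\varepsilon$. Attacks that leave the sphere are treated in Appendix B. We write $K_{ij}=\Theta(x_i,x_j)$ and $M_{ij}=\Theta(x_i,\tilde x_j)$. Unmarked norms of vectors and matrices are Euclidean and operator norms.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\Theta$. For labels $Y\in\mathbb R^n$, the robust loss is

$$\mathcal L_\varepsilon(f)=\frac12\sum_i\ \max_{z\in S^d,\ |z-x_i|\le\varepsilon}\big(f(z)-y_i\big)^2 .$$

*Adversarial training* $f_t$ and *natural training* $g_t$ are the subgradient flows of $\mathcal L_\varepsilon$ and $\mathcal L_0$ in $\mathcal H$, started at zero. Whenever the maximizers are unique, $f_t$ satisfies (1).

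### 3.2 Finding the Critical Radii

With logarithms in base 2, put

$$\lambda=\frac{q}{\sqrt{\min(d,\log N)}},\qquad E_1=\log N,\qquad E_m=N^{1-1/m}\quad(m\ge2).$$

The two radii of Table 1 are

$$\varepsilon_{\rm pd}=\sqrt{q\lambda/E_d},\qquad \varepsilon_{\rm st}=\sqrt{q\lambda/E_{d-1}}.\tag{3}$$

The following theorems hold for suitable constants $c_0,C_0,N_0$ depending only on $A$, and for every $0<\delta\le c_0$.

**Theorem 1 (Positive definiteness).**

*(a) For every $(N,q)$-dataset and every $\delta\varepsilon_{\rm pd}$-attack,*
$$\|K^{-1/2}MK^{-1/2}-I\|\le C\sqrt\delta\le\tfrac12 .$$
*In particular, $M$ is positive definite.*

*(b) If $N\ge N_0$ and $q\le c_0N^{-1/d}$, there are an $(N,q)$-dataset, a $C_0\varepsilon_{\rm pd}$-attack and labels $Y\in\{\pm1\}^n$ with $Y^TMY<0$.*

*(c) Any $N\ge N_0$ points of $S^d$ admit an attack of radius $CN^{-1/2-1/(2d)}$ and a real vector $Y$ with $Y^TMY<0$.*

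Up to a constant, the condition on $q$ in (b) says only that $N$ points fit on the sphere. Parts (a) and (c) locate the radius of each individual dataset with $q\asymp N^{-1/d}$, up to a factor $O(\min(d,\log N)^{1/4})$.

**Theorem 2 (Stability and invertibility).**

*(a) For every $(N,q)$-dataset and every $\delta\varepsilon_{\rm st}$-attack,*
$$\|K^{-1}M-I\|\le C\sqrt\delta\le\tfrac12 ,$$
*and every eigenvalue of $M$ has real part at least $\lambda_{\min}(K)/2$.*

*(b) If $N\ge N_0$ and $q\le c_0N^{-1/(d-1)}$, there are an $(N,q)$-dataset and a $C_0\varepsilon_{\rm st}$-attack for which $M$ is singular.*

Thus the stability radius in dimension $d$ has the order of the positive definiteness radius in dimension $d-1$, when $d\ge3$. The condition on $q$ now says that the points fit on an equator. Between $\varepsilon_{\rm pd}$ and $\varepsilon_{\rm st}$, the MTK can be indefinite although all its singular values are comparable to those of $K$.

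Both positive results come from one estimate. For $f\in\mathcal H$, define $\omega(f)\in\mathbb R^n$ by

$$\omega_i(f)=\max\{|f(z)-f(x_i)|:z\in S^d,\ |z-x_i|\le\varepsilon\}.$$

**Theorem 3 (Sampling inequality).** *For every $(N,q)$-dataset, every $\varepsilon\le q/16$ and every $f\in\mathcal H$,*

$$\|\omega(f)\|^2\le C\Big(\varepsilon+\frac{\varepsilon^2E_d}{q}\Big)\|f\|_{\mathcal H}^2,\tag{4}$$

$$\|\omega(f)\|^2\le C\Big(\varepsilon+\frac{\varepsilon^2E_{d-1}}{q}\Big)\|f\|_{\mathcal H}^2+C\,\frac{\varepsilon^2E_{d-1}}{q^2}\,\|f(X)\|^2.\tag{5}$$

The gain of one dimension in (5) has a geometric reason. If another data point lies roughly in the direction of the attack on $x_i$, then the values of $f$ at the two points predict the effect of the attack to first order. Points with no such neighbor behave like the boundary of the dataset, and they obey a $(d-1)$-dimensional packing bound at every scale.

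### 3.3 Consequences for Adversarial Winning Tickets

The larger radius $\varepsilon_{\rm st}$ is the one that governs training.

**Theorem 4 (Dynamics).**

*(a) If $\varepsilon\le\delta\varepsilon_{\rm st}$, then for every $(N,q)$-dataset, all labels and all $t\ge0$,*
$$\|f_t(X)-g_t(X)\|\le C\delta^{1/8}\|Y\|,\qquad \mathcal L_\varepsilon(g_t)\le\mathcal L_0(g_t)+C\sqrt\delta\,\|Y\|^2 .$$

*(b) Let $N\ge N_0$, $q\le c_0N^{-1/(d-1)}$ and $\varepsilon=C_0\varepsilon_{\rm st}$. Some $(N,q)$-dataset with labels $\pm1$ has $\|f_t(X)-g_t(X)\|\ge c\|Y\|$ at some time. Another, with real labels $Y\neq0$, has $\mathcal L_\varepsilon(f_t)\to0$ but $\lim_t\mathcal L_\varepsilon(g_t)\ge\mathcal L_\varepsilon(0)$.*

To model pruning, write $\Theta(x,z)=\sum_j\phi_j(x)\phi_j(z)$. Keeping some of the features and multiplying the learning rate by $1/p$, where $0<p\le1$, gives a positive semidefinite kernel $\Theta^s$ with $p\,\Theta^s\preceq\Theta$. We call any kernel with this property a *$p$-ticket*, and we mark its quantities with a superscript $s$.

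**Theorem 5 (Tickets).**

*(a) Suppose a $p$-ticket satisfies $(1-\alpha)K\preceq K^s\preceq(1+\alpha)K$ on an $(N,q)$-dataset, with $\alpha\le1/2$. If $\varepsilon\le\delta p\,\varepsilon_{\rm st}$, then for all labels,*
$$\sup_{t\ge0}\|f_t(X)-f^s_t(X)\|\le(\alpha+C\delta^{1/8})\|Y\|,\qquad\lim_{t\to\infty}\mathcal L_\varepsilon(f_t^s)\le C\delta\|Y\|^2.$$

*(b) Under the hypotheses of Theorem 4(b), there are an $(N,q)$-dataset, labels $Y\ne0$ and a $1$-ticket such that $M^s=M$ for every attack. Nevertheless $f_t^s=0$ for all $t$, whereas $\mathcal L_\varepsilon(f_t)\to0$.*

Below the threshold, it is therefore enough to preserve the ordinary NTK. Above it, both terms of the AWT objective can vanish for a ticket that learns nothing.

## 4 Extremal Datasets

The counterexamples begin with labels that the kernel learns as slowly as possible. We then add a weak feature that reveals these labels, and let the attack reverse it.

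### 4.1 Slowly Learned Labels

Write $[x]$ for the unit mass at $x$. For a finitely supported signed measure $\mu$ and a kernel $k$, let $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$. Put $D(x,z)=2-|x-z|$. Appendix A.1 shows that $\|\mu\|_D\asymp\|\mu\|_\Theta$.

**Lemma 1.** *Let $m\in\{d-1,d\}$ and $R=40qN^{1/m}\le1/16$. There are $n\in[N/2,N]$ points $z_i\in S^m$, at mutual distance at least $2q$ and within distance $R$ of $o=(1,0,\dots,0)$, and signs $y_i$ with $\sum_i y_i=0$, such that*

$$\Big\|\sum_iy_i[z_i]\Big\|_D^2\le Cn\lambda,\qquad\sum_{i\ne j}\frac1{|z_i-z_j|}\ge\frac{cnE_m}q,\qquad\max_i\sum_{j\ne i}\frac1{|z_i-z_j|}\le\frac{CE_m}q .$$

### 4.2 Adding a Weak Feature

**The rotated dataset.** Take $m=d$ and let $T_\beta$ rotate the first two coordinates by the angle $\beta$. Put
$$x_i=T_{y_i\beta}z_i,\qquad\tilde x_i=T_{-y_i\beta}z_i.$$

**The reflected dataset.** Take $m=d-1$ and put
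$$x_i=\big(\sqrt{1-\beta^2}\,z_i,\ y_i\beta\big),\qquad\tilde x_i=\big(\sqrt{1-\beta^2}\,z_i,\ -y_i\beta\big).$$

For $0\le\beta\le q/10$, both are $(N,q)$-datasets with $2\beta$-attacks. With $\mu=\sum y_i[x_i]$ and $\tilde\mu=\sum y_i[\tilde x_i]$, we have

$$4Y^TMY=\|\mu+\tilde\mu\|_\Theta^2-\|\mu-\tilde\mu\|_\Theta^2.\tag{6}$$

The first term is small by Lemma 1. In the second, the signs cancel and leave $n$ aligned dipoles, which reinforce one another. The reflected dataset gives up one dimension, but its MTK is symmetric. As $\beta$ grows, that matrix must therefore become singular before it becomes indefinite.

## 5 Conclusions

We determined the worst-case attack radii at which the MTK of a wide ReLU network loses positive definiteness, stability and invertibility. The last two have the same order, which is also the order at which adversarial training separates from natural training. On any large dataset, positive definiteness fails for some attack of radius $O(N^{-1/2})$. An explanation of clean accuracy at larger radii must therefore use properties of the labels or of the attack.

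Our results concern infinite width, scalar outputs, the squared loss and Euclidean attacks. Our tickets remove tangent features. Masking the weights of a finite deep network also changes the surviving features, and Theorem 5 does not cover that effect. We also do not determine the stability radius of datasets too dense to fit near an equator.

# Supplementary Materials

## A Proofs of Theorems

### A.1 Comparison Kernels

We first check (2) for ReLU networks with bias scale $b\ge0$. Let
$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad\kappa_1(u)=u\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$
Both have nonnegative Taylor coefficients. The NTK with $l$ hidden layers is given by
$$\Theta_0=u+b^2,\qquad\Theta_l=\kappa_1^{\circ l}+\Theta_{l-1}\cdot\big(\kappa_0\circ\kappa_1^{\circ(l-1)}\big)+b^2 .$$

Chen and Xu (2021, Section 3.2) prove that its $k$-th Taylor coefficient is $O(k^{-3/2})$. For the lower bound, note that the odd coefficients of $\kappa_0$ have order $k^{-3/2}$. Hence the even coefficients of $\Theta_1$ have the required size, and so do the odd ones if $b>0$. The constant and linear coefficients of $\kappa_0\circ\kappa_1$ are positive, so all coefficients of $\Theta_2$ have the required size. Finally, $\Theta_l\ge\Theta_{l-1}/2$ coefficientwise.

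We compare $\Theta$ with
$$D(x,z)=2-\sqrt{2-2\langle x,z\rangle}\qquad\text{and}\qquad G(x,z)=\int_0^1e^{-|x-z|^2/t^2}\,dt .$$
As a series in $\langle x,z\rangle$, the kernel $D$ has coefficients $2-\sqrt2$ and $\sqrt2\,\big|\binom{1/2}{k}\big|$ for $k\geq1$. The kernel $G$ has coefficients $(\sqrt2\,k!)^{-1}\int_2^\infty e^{-s}s^{k-3/2}ds$. Both sequences have order $(k+1)^{-3/2}$. Since each $\langle x,z\rangle^k$ is positive semidefinite,

$$\|\mu\|_\Theta\asymp\|\mu\|_D\asymp\|\mu\|_G,\tag{A.1}$$

with constants independent of $d$. We also use the inclusion theorem of Aronszajn (1950): if $k\preceq ak'$, then the RKHS norms satisfy $\|f\|_{k'}^2\le a\|f\|_k^2$.

**Lemma 2.** *Every $(N,q)$-dataset satisfies $K\succeq c\lambda I$.*

*Proof of Lemma.* By comparing volumes, at most $(2k+3)^{d+1}$ data points lie within distance $(k+1)q$ of $x_i$. Thus
$$\sum_{j\ne i}e^{-|x_i-x_j|^2/t^2}\le\min\Big\{Ne^{-q^2/t^2},\ \sum_{k\ge1}(2k+3)^{d+1}e^{-k^2q^2/t^2}\Big\}.$$
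This is at most $1/2$ when $t\le c\lambda$. For these $t$, the Gaussian matrix dominates $I/2$. Integrate over $t$ and apply (A.1). ∎

### A.2 The Sampling Inequality

We need the following packing lemma.

**Lemma 3.** *Let $z_1,\dots,z_n\in\mathbb R^d$ have mutual distances at least $q$, and let $e_1,\dots,e_n$ be unit vectors. Let $h_i$ be the least distance from $z_i$ to another point $z_j$ in the cone*
$$\Big|\frac{z_j-z_i}{|z_j-z_i|}-e_i\Big|\le\frac12,$$
*with $h_i=\infty$ if there is none. Then for all $z\in\mathbb R^d$ and $r\ge q$,*
$$\sum_{|z_i-z|\le r}\min(1,h_i/r)\le72\,(288\,r/q)^{d-1}.$$

*Proof of Lemma.* The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. Fix $e$ in this net. To each $i$ with $|z_i-z|\le r$ and $|e_i-e|\le1/4$, attach the cylinder
$$\{z_i+se+y:\ 0\le s<\tfrac12\min(h_i,r),\ y\perp e,\ |y|<q/16\}.$$

Suppose two cylinders meet. After ordering their indices, $z_j-z_i=se+y$ with $0\le s<h_i/2$, $y\perp e$ and $|y|<q/8$. Put $\ell=|z_j-z_i|\ge q$. Since $0\le\ell-s\le|y|$, we have
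$$|(z_j-z_i)/\ell-e|\le2|y|/\ell<1/4.$$
So $z_j$ lies in the cone of $z_i$. Then $h_i$ is finite and $h_i\le\ell<h_i/2+q/8$, which contradicts $h_i\ge q$.

The cylinders are therefore disjoint, and they lie in a ball of radius $2r$. The unit ball of $\mathbb R^d$ has at most twice the volume of the unit ball of $\mathbb R^{d-1}$. Comparing volumes bounds the contribution of $e$ by $8(32r/q)^{d-1}$. Now sum over the net. ∎

**Proof of Theorem 3.** We prove (4) and (5) together, taking $m=d$ for the first and $m=d-1$ for the second.

*Step 1: flattening the sphere.* It suffices to treat the data in one closed hemisphere. This is the image of the unit ball of $\mathbb R^d$ under $\pi(z)=(2z,1-|z|^2)/(1+|z|^2)$, and
$$|\pi(z)-\pi(z')|=\frac{2|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}} .$$
The points $z_i=\pi^{-1}(x_i)$ are $q/2$-separated. An attacked point has its preimage in $U=\{|z|\le2\}$, within $2\varepsilon$ of $z_i$. We rename $q/2$ and $2\varepsilon$ as $q$ and $\varepsilon$, so that now $\varepsilon\le q/4$. With $F=f\circ\pi$, it remains to bound
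$$\omega_i:=\max_{|v|\le\varepsilon}|\Delta_i(v)F|,\qquad\text{where }\Delta_i(v)F=F(z_i+v)-F(z_i).$$

*Step 2: one scale.* For $0<t\le1$, let $\Psi_t$ be the smooth Hilbert-space-valued map with
$$\langle\Psi_t(z),\Psi_t(z')\rangle=e^{-|\pi(z)-\pi(z')|^2/t^2}.$$
By (A.1), any finite combination $\Lambda$ of point evaluations satisfies

$$|\Lambda F|^2\le C\|f\|_{\mathcal H}^2\int_0^1\|\Lambda\Psi_t\|^2\,dt.\tag{A.2}$$

Let $\partial^a$ denote any derivative of order $a$ along unit vectors. For $a\le4$, we have $|\partial^ae^{-|x|^2/t^2}|\le Ct^{-a}e^{-|x|^2/(2t^2)}$. On $U$, the first two directional derivatives of $\pi$ are bounded by absolute constants, and $|\pi(z)-\pi(z')|\ge\frac25|z-z'|$. For $a,b\le2$, the chain rule therefore gives

$$|\langle\partial^a\Psi_t(z),\partial^b\Psi_t(z')\rangle|\le Ct^{-a-b}e^{-2|z-z'|^2/(25t^2)}.\tag{A.3}$$

Call a functional an *atom of weight $w$ at $\zeta$* if it integrates expressions $t^a\partial^aF(z)$ against a signed measure of total variation at most $w$, where $a\le2$, $z\in U$ and $|z-\zeta|\le t$. If $P_i$ are atoms of weights $w_i$ at $\zeta_i$, then (A.3) yields
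$$|\langle P_i\Psi_t,P_j\Psi_t\rangle|\le Cw_iw_je^{-|\zeta_i-\zeta_j|^2/(25t^2)}.$$
Fix a unit vector $\xi\in\mathbb R^n$. Since $2|\xi_i\xi_j|w_iw_j\le\xi_i^2w_j^2+\xi_j^2w_i^2$, we obtain

$$\Big\|\sum_i\xi_iP_i\Psi_t\Big\|^2\le C\sup_z\sum_jw_j^2\,e^{-|z-\zeta_j|^2/(25t^2)}.\tag{A.4}$$

*Step 3: counting.* Let $\omega_i$ be attained at $v_i=|v_i|e_i$, with $e_i$ a unit vector. If $m=d$, set all $h_i=\infty$. If $m=d-1$, define $h_i$ by Lemma 3, and let $z_{i'}$ be a point attaining it when it is finite. In both cases, for $r\ge q$,
$$\sum_{|z_i-z|\le r}\min(1,h_i/r)\le\min\{N,\ C(Cr/q)^m\}.$$
For $m=d$ this is the usual volume bound. Define
$$V(s)=N\min\Big(1,\frac{s}{qN^{1/m}}\Big)^{\min(m,2)} .$$
The preceding count is at most $CV(r)$, because $\min(1,x)^m\le\min(1,x)^{\min(m,2)}$. In particular, the constant does not depend on $d$.

For $s\ge q$, split the points into shells $(k-1)s\le|z_j-z|<ks$. Using $\min(1,h/s)^2\le k\min(1,h/(ks))$ and $V(ks)\le k^2V(s)$, we get

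$$\sup_z\sum_j\min(1,h_j/s)^2e^{-|z-z_j|^2/(100s^2)}\le C\sum_{k\ge1}k^3e^{-(k-1)^2/100}\,V(s)\le CV(s).\tag{A.5}$$

Monotonicity of $V$ and direct integration give

$$\frac{V(q)}q\le J:=\int_q^\infty\frac{V(s)}{s^2}\,ds\le\frac{2E_m}{q}.\tag{A.6}$$

We also need the following bound, for any choice of $\zeta_j\in\{z_j,z_{j'}\}$:

$$\sup_z\sum_{t\le h_j<\infty}h_j^{-2}e^{-|z-\zeta_j|^2/(25t^2)}\le C\int_{\max(t,q)}^\infty\frac{V(s)}{s^3}\,ds.\tag{A.7}$$

Indeed, for $s\in[h_j,2h_j]$ we have $s\ge\max(t,q)$ and $|z-z_j|^2\le2|z-\zeta_j|^2+2s^2$. The $j$-th term of (A.7) is thus at most
$$C\int_{h_j}^{2h_j}s^{-3}\min(1,h_j/s)^2e^{-|z-z_j|^2/(100s^2)}\,ds.$$
Summing over $j$ and applying (A.5) proves (A.7).

*Step 4: cancelling the first-order term.* If $h_i=\infty$, put $\Lambda_i=\Delta_i(v_i)$. Otherwise let $u_i=(z_{i'}-z_i)/h_i$ and $\bar v_i=2|v_i|(e_i-u_i)$, so that $|\bar v_i|\le\varepsilon$, and put
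$$\Lambda_i=\Delta_i(v_i)-\tfrac12\Delta_i(\bar v_i)-\frac{|v_i|}{h_i}\Delta_i(h_iu_i).$$
This functional annihilates affine functions. Moreover $|\Delta_i(\bar v_i)F|\le\omega_i$, so

$$\tfrac12\omega_i\le|\Lambda_iF|+\frac{\varepsilon}{h_i}\big(|F(z_i)|+|F(z_{i'})|\big),\tag{A.8}$$

where the last term is absent if $h_i=\infty$. Apply (A.7) with $t=q$ and with $z$ ranging over the data points. It shows that the squares of these last terms sum to at most $C\varepsilon^2(J/q)\|f(X)\|^2$.

*Step 5: summing the scales.* At scale $t$, write $\Lambda_i=\Lambda_i^{\rm near}+\Lambda_i^{\rm far}$. Here $\Lambda_i^{\rm far}$ is the third term of $\Lambda_i$ if $t\le h_i<\infty$, and is zero otherwise. We bound the contributions to $\|\sum_i\xi_i\Lambda_i\Psi_t\|^2$ separately.

- *Far parts.* Each is a sum of two atoms of weight $\varepsilon/h_i$, at $z_i$ and at $z_{i'}$. By (A.4) and (A.7), they contribute at most $C\varepsilon^2\int_{\max(t,q)}^\infty V(s)s^{-3}ds$. By Fubini's theorem, the integral over $t$ is at most $C\varepsilon^2J$.

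- *Near parts with $t\ge q$.* Each is an atom at $z_i$ of weight $2(\varepsilon/t)\min(1,h_i/t)$. If $h_i\ge t$, this follows by integrating first derivatives along segments. If $h_i<t$, it follows from Taylor's formula with second-order integral remainder, since $\Lambda_i$ annihilates affine functions. By (A.4) and (A.5), the contribution is at most $C\varepsilon^2V(t)/t^2$. Its integral is at most $C\varepsilon^2J$.

- *Near parts with $t<q$.* These involve only $\Delta_i(v_i)$ and $\Delta_i(\bar v_i)$. By (A.3), the Gram matrix of the vectors $\Lambda_i^{\rm near}\Psi_t$ has diagonal entries at most $C\min(1,\varepsilon/t)^2$. Put $r=|z_i-z_j|\ge q\ge4\varepsilon$. The off-diagonal entries have absolute value at most
$$C\varepsilon^2t^{-2}e^{-r^2/(50t^2)}\le C\varepsilon^2q^{-2}e^{-r^2/(100q^2)}.$$
By (A.5), the matrix has norm at most $C\min(1,\varepsilon/t)^2+C\varepsilon^2V(q)/q^2$. The integral over $t<q$ is at most $C(\varepsilon+\varepsilon^2J)$.

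Insert these bounds in (A.2) and maximize over $\xi$. This gives
$$\sum_i|\Lambda_iF|^2\le C(\varepsilon+\varepsilon^2J)\|f\|_{\mathcal H}^2.$$
Together with (A.6) and (A.8), this proves (4) and (5). ∎

### A.3 Below the Critical Radii

Since $E_m\ge c\sqrt{\log N}$, both radii in (3) are at most $C\lambda$. For small $c_0$, Theorem 3 therefore applies and gives

$$\|\omega(f)\|^2\le C\delta\lambda\|f\|_{\mathcal H}^2\qquad\text{if }\varepsilon\le\delta\varepsilon_{\rm pd},\tag{A.9}$$

$$\|\omega(f)\|^2\le C\delta\big(\lambda\|f\|_{\mathcal H}^2+\|f(X)\|^2\big)\qquad\text{if }\varepsilon\le\delta\varepsilon_{\rm st}.\tag{A.10}$$

For $f=\sum_i\xi_i\Theta(x_i,\cdot)$, we have $f(X)=K\xi$, $f(\tilde X)=M^T\xi$ and $\|f\|_{\mathcal H}^2=\xi^TK\xi$.

**Proof of Theorem 1(a).** By (A.9) and Lemma 2, for all $\xi$ and $\xi'$,
$$|\xi^T(M-K)\xi'|\le\|\omega(f)\|\,\|\xi'\|\le C\sqrt\delta\,\|K^{1/2}\xi\|\,\|K^{1/2}\xi'\|.\qquad∎$$

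**Proof of Theorem 2(a).** Lemma 2 gives $\lambda\xi^TK\xi\le C\|K\xi\|^2$. For $f$ as above, (A.10) becomes

$$\|\omega(f)\|\le C\sqrt\delta\,\|f(X)\|.\tag{A.11}$$

Hence $\|(M-K)^T\xi\|\le C\sqrt\delta\|K\xi\|$, which is the first claim. This inequality extends to complex $\xi$. If $M^T\xi=\zeta\xi$ with $\xi\neq0$, then
$$(\operatorname{Re}\zeta)\,\xi^*K\xi=\operatorname{Re}\,(K\xi)^*M^T\xi\ge\tfrac12\|K\xi\|^2\ge\tfrac12\lambda_{\min}(K)\,\xi^*K\xi .\qquad∎$$

For the dynamics we use standard facts from Brezis (1973, Chapter III). A continuous convex function $\Phi\ge0$ on a Hilbert space has a unique subgradient flow from each starting point, and this flow is Lipschitz. Its right derivative $\dot f_t\in-\partial\Phi(f_t)$ exists at all times and has nonincreasing norm. Moreover,
$$\Phi(f_0)-\Phi(f_t)=\int_0^t\|\dot f_s\|^2ds,\qquad\Phi(f_t)\to\inf\Phi.$$

**Proof of Theorem 4(a).** By homogeneity, assume $\|Y\|=1$. The function $g_t$ lies in the span of the $\Theta(x_i,\cdot)$, and $g_t(X)=(I-e^{-tK})Y$. By (A.11), $\|\omega(g_t)\|\le\tau:=C\sqrt\delta\le1$. Since $\|g_t(X)-Y\|\le1$, we get
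$$\mathcal L_\varepsilon(g_t)-\mathcal L_0(g_t)\le\tau+\tau^2/2\le3\tau/2,$$
which is the second claim.

By convexity and $\mathcal L_0\le\mathcal L_\varepsilon$,
$$\frac{d}{dt}\frac12\|f_t-g_t\|_{\mathcal H}^2\le\mathcal L_\varepsilon(g_t)-\mathcal L_\varepsilon(f_t)+\mathcal L_0(f_t)-\mathcal L_0(g_t)\le\frac{3\tau}2.$$
Thus $\|f_t-g_t\|_{\mathcal H}^2\le3\tau t$. Both flows have speed at most $(2t)^{-1/2}$, because the squared speed is nonincreasing and has integral at most $1/2$. Finally,
$$\tfrac12\|f_t(X)-g_t(X)\|^2=\mathcal L_0(f_t)-\mathcal L_0(g_t)+\langle\dot g_t,f_t-g_t\rangle_{\mathcal H},$$
$$\mathcal L_0(f_t)\le\mathcal L_\varepsilon(f_t)\le\mathcal L_\varepsilon(g_t)-\langle\dot f_t,f_t-g_t\rangle_{\mathcal H}.$$
Combining these gives $\|f_t(X)-g_t(X)\|^2\le3\tau+4\sqrt{3\tau/2}\le8\sqrt\tau$. ∎

**Proof of Theorem 5(a).** Let $f$ lie in the span of the $\Theta^s(x_i,\cdot)$. The inclusion theorem and Lemma 2 give
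$$p\lambda\|f\|_{\mathcal H}^2\le\lambda f(X)^T(K^s)^{-1}f(X)\le C\|f(X)\|^2 .$$
So (A.10), with $\delta p$ in place of $\delta$, yields (A.11) for these $f$ too. The previous proof now applies in the RKHS of $\Theta^s$ and gives $\|f_t^s(X)-g_t^s(X)\|\le C\delta^{1/8}\|Y\|$. Applying (A.11) to the interpolant of $Y$ in this span shows that $\inf\mathcal L_\varepsilon\le C\delta\|Y\|^2$ in that RKHS.

It remains to compare the two natural flows. We have
$$e^{-tK^s}-e^{-tK}=\int_0^te^{-(t-r)K}(K-K^s)e^{-rK^s}dr,$$
$$|b^T(K-K^s)a|\le\sqrt2\,\alpha\,\|K^{1/2}b\|\,\|(K^s)^{1/2}a\|.$$
Also $\int_0^\infty\|K^{1/2}e^{-rK}b\|^2dr=\|b\|^2/2$, and likewise for $K^s$. The Cauchy–Schwarz inequality gives $\|e^{-tK^s}-e^{-tK}\|\le\alpha$. Theorem 4(a) and the triangle inequality finish the proof. ∎

### A.4 Above the Critical Radii

**Proof of Lemma 1.** Let $k=\min(m,\lfloor\log N\rfloor)$, so that $q/\sqrt k\le C\lambda$. We first find a $\frac12$-separated set $Q\subset S^{k-1}$ with $|Q|\le2^k$, and signs $\chi(u)$ of sum zero, such that

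$$\Big\|\sum_{u\in Q}\chi(u)[u]\Big\|_D^2\le C|Q|/\sqrt k.\tag{A.12}$$

For bounded $k$, take two antipodal points with opposite signs. For large $k$, note that $\sum_{j\le k/10}\binom kj\le2^{0.47k}$. The Gilbert–Varshamov bound therefore gives a binary linear code of length $k$, dimension $\lceil k/2\rceil$ and distance at least $k/10$. View it as a subgroup of $\{\pm1\}^k$, and scale it by $k^{-1/2}$ to obtain $Q$.

Monomials of degree at most $k/10$ restrict to multiples of at most $2^{0.47k}\le|Q|/2$ characters of this group. Each remaining character has sum zero and annihilates the terms of degree at most $k/10$ in the series for $D$. Let $D_>$ be the matrix on $Q$ formed by the other terms. It is positive semidefinite, and its diagonal entries are at most $C/\sqrt k$. Summing over all characters,
$$\sum_\chi\chi^TD_>\chi=|Q|\operatorname{tr}D_>\le C|Q|^2/\sqrt k.$$
Hence one of the remaining characters satisfies (A.12).

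Next choose $\lfloor N/|Q|\rfloor$ points that are $20q$-separated in the ball of radius $20qN^{1/m}$ in $\mathbb R^m$. This is possible because a maximal separated set has at least $N$ points, by comparing volumes. When $m=1$, take consecutive multiples of $20q$. Lift the points by $a\mapsto(\sqrt{1-|a|^2},a)$ to centers $\zeta\in S^m$. Around each center place the cluster
$$\{\sqrt{1-16q^2}\,\zeta+4q\,\iota_\zeta u:u\in Q\},$$
where $\iota_\zeta:\mathbb R^k\to\zeta^\perp$ is a linear isometry. Each cluster is within $6q$ of its center. The union is therefore $2q$-separated and lies within $R$ of $o$.

Label each cluster by $\chi$ times an independent random sign. Cross terms have mean zero. Since $\sum\chi=0$, the squared $D$-norm of each cluster is $4q$ times the left side of (A.12). Some choice of signs thus gives the first inequality of the lemma.

The second inequality follows from $|z_i-z_j|\le2R$ when $m\ge2$, and from the harmonic series when $m=1$. For the third, project the cap onto $\mathbb R^m$, which changes distances by a factor of at most two. Comparing volumes shows that the $j$-th nearest neighbor of $z_i$ is at distance at least $cqj^{1/m}$. Finally, $\sum_{j\le N}j^{-1/m}\le2E_m$. ∎

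Below we take $\beta=B\sqrt{q\lambda/E_m}$, so that $\beta^2E_m/q=B^2\lambda$. The constants $c,C$ do not depend on $B\ge1$. We choose $B$ large, set $C_0=2B$, and then choose $N_0$ so that $\beta\le q/10$.

In both datasets of Section 4.2, $\mu+\tilde\mu$ is a sum of two congruent or shrunken copies of $\sum y_i[z_i]$. These have total mass zero, so Lemma 1 and (A.1) give

$$\|\mu+\tilde\mu\|_\Theta^2\le Cn\lambda.\tag{A.13}$$

**Proof of Theorem 1(b).** In the rotated dataset, $\mu-\tilde\mu=\sum_i([T_\beta z_i]-[T_{-\beta}z_i])$. Put
$$o_\pm=(\sqrt{1-64R^2},\pm8R,0,\dots,0),\qquad\varphi(x)=|x-o_-|-|x-o_+|.$$
Then $\varphi(x)=\langle[x],[o_+]-[o_-]\rangle_D$ and $\|[o_+]-[o_-]\|_D^2=32R$.

Suppose $|x-o|\le2R$, and let $\dot x$ be the velocity of $T_\theta x$ at $\theta=0$. Then $\pm\langle\dot x,o_\pm\rangle\ge2R$ and $|x-o_\pm|\le14R$. So $\varphi$ increases along the rotation at rate at least $2/7$, and $(\mu-\tilde\mu)(\varphi)\ge4n\beta/7$. By the Cauchy–Schwarz inequality,
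$$\|\mu-\tilde\mu\|_D^2\ge cn^2\beta^2/R\ge cB^2n\lambda.$$
For large $B$, equations (6), (A.1) and (A.13) give $Y^TMY<0$. ∎

**Proof of Theorem 2(b).** In the reflected dataset, put $z_i^\pm=(\sqrt{1-\beta^2}z_i,\pm\beta)$ and $r_{ij}=|z_i^+-z_j^+|$. Then $\mu-\tilde\mu=\sum_i([z_i^+]-[z_i^-])$. Its potential $\varphi(x)=\langle[x],\mu-\tilde\mu\rangle_D$ is odd in the last coordinate, and
$$b_i:=y_i\varphi(x_i)=\sum_j\Big(\sqrt{r_{ij}^2+4\beta^2}-r_{ij}\Big).$$
The term $j=i$ equals $2\beta\le CB\lambda$. Every other term lies between $\beta^2/r_{ij}$ and $2\beta^2/r_{ij}$. Lemma 1 therefore gives

$$0\le b_i\le CB^2\lambda,\qquad\|\mu-\tilde\mu\|_D^2=2\sum_ib_i\ge cB^2n\lambda.\tag{A.14}$$

As before, $Y^TMY<0$ for large $B$.

Now let $\beta$ decrease to zero. The matrix $M$ varies continuously. It is always symmetric, because $\langle x_i,\tilde x_j\rangle=\langle x_j,\tilde x_i\rangle$. At $\beta=0$ it equals $K$, which is positive definite. Its smallest eigenvalue must vanish at some intermediate value of $\beta$. ∎

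**Proof of Theorem 4(b).** Take the reflected dataset with $2\beta=\varepsilon$, and put $a=\|\mu+\tilde\mu\|_\Theta$. Averaging the losses at $X$ and $\tilde X$ gives, for every $f$,
$$\mathcal L_\varepsilon(f)\ge\mathcal L_\varepsilon(0)-\tfrac a2\|f\|_{\mathcal H}+\tfrac14\|f(X)\|^2.$$
The energy identity gives $\mathcal L_\varepsilon(0)-\mathcal L_\varepsilon(f_t)\ge\|f_t\|_{\mathcal H}^2/t$. Together these imply $\|f_t(X)\|^2\le a^2t/4$. At time $t=1/(B^2\lambda)$, (A.13) then yields $\|f_t(X)\|\le C\sqrt n/B$.

For natural training, the inequality $1-e^{-x}\ge x/(1+x)$ and the ridge regression formula give
$$Y^Tg_t(X)\ge Y^TtK(I+tK)^{-1}Y=\max_{h\in\mathcal H}\Big\{2Y^Th(X)-\|h(X)\|^2-\frac{\|h\|_{\mathcal H}^2}{t}\Big\}.$$
Take $h=\gamma\varphi$, with $\varphi$ from the previous proof. The inclusion theorem gives $\|\varphi\|_{\mathcal H}^2\le C\sum b_i$. By (A.14), the bracket is at least $(2\gamma-C\gamma^2/t)\sum b_i$. For $\gamma=t/C$, this is at least $cn$. Hence $\|g_t(X)\|\ge c\sqrt n$, and the first claim follows for large $B$.

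For the second claim, take the dataset of Theorem 2(b), a vector $\xi\ne0$ with $M^T\xi=0$, and the labels $Y=K\xi$. Natural training converges to $\sum\xi_i\Theta(x_i,\cdot)$, which vanishes on $\tilde X$. Its robust loss is therefore at least $\mathcal L_\varepsilon(0)$.

On the other hand, the attack regions are disjoint, since $\varepsilon\le q/5$. The space $\mathcal H$ contains all polynomials and is thus dense in $C(S^d)$. So $\inf\mathcal L_\varepsilon=0$ for all labels, and $\mathcal L_\varepsilon(f_t)\to0$. ∎

**Proof of Theorem 5(b).** Take the same dataset, labels $Y\ne0$ with $MY=0$, and
$$\Theta^s(x,z)=\Theta(x,X)K^{-1}\Theta(X,z).$$
This is the kernel of the subspace of $\mathcal H$ spanned by the $\Theta(x_i,\cdot)$, so $\Theta^s\preceq\Theta$. It also satisfies $\Theta^s(X,\cdot)=\Theta(X,\cdot)$, so the two MTKs agree for every attack.

For $f$ in this subspace, $f(\tilde X)$ lies in the range of $M^T$ and is orthogonal to $Y$. Hence $\mathcal L_\varepsilon(f)\ge\|Y\|^2/2=\mathcal L_\varepsilon(0)$. The ticket starts at a minimizer and never moves. We have just shown that $\mathcal L_\varepsilon(f_t)\to0$. ∎

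**Proof of Theorem 1(c).** By (2), $\kappa'(u)\ge c(1-u)^{-1/2}$ on $[0,1)$. For a small constant $\eta$, also $\kappa'(u)\ge a_1/2$ on $[-2\eta,0]$. Thus $\kappa(\cos\theta)$ decreases at rate at least $c$ on $0<\theta\le\arccos(-2\eta)$.

Since $|\sum_jx_j|^2\ge0$, some point, say $x_1$, has $\sum_j\langle x_1,x_j\rangle\ge0$. At least $\eta N/2$ points then satisfy $\langle x_1,x_j\rangle\ge-\eta$. Among these, excluding $x_1$, choose a maximal family of disjoint pairs at distance at most $\ell=C'N^{-1/d}$. The unpaired points are $\ell$-separated, so there are at most $\max\{1,(C/\ell)^d\}$ of them. For large $C'$ and $N$, there are at least $cN$ pairs.

Label each pair $+1,-1$ in an independent random order. Give $x_1$ the label $s>0$, and give all remaining points the label zero. In each pair, move the positive point a geodesic distance $\varepsilon\le\eta$ directly away from $x_1$. Let $\nu_a$ and $\tilde\nu_a$ be the signed measures of pair $a$ before and after the move. Then $\mathbb E\nu_a=0$, and
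$$\langle[x_1],\tilde\nu_a-\nu_a\rangle_\Theta\le-c\varepsilon,\qquad\langle\nu_a,\tilde\nu_a\rangle_\Theta\le C(\ell+\varepsilon),$$
where the last bound uses (A.1). Cross terms between different pairs have mean zero, so
$$\mathbb E\,Y^TMY\le Cs^2-csN\varepsilon+CN(\ell+\varepsilon).$$

Choose $s$ to be a small multiple of $N\varepsilon$. The right side becomes at most $-cN^2\varepsilon^2+CN(\ell+\varepsilon)$. This is negative when $\varepsilon$ is a large constant times $N^{-1/2-1/(2d)}$. Such an $\varepsilon$ is at most $\eta$ once $N\ge N_0$. ∎

## B Discussion on Attacks That Leave the Sphere

Shi et al. (2022) do not constrain adversarial examples to a bounded domain. For networks without biases, our results extend to Euclidean attacks in $\mathbb R^{d+1}$.

In this case every $f\in\mathcal H$ is positively homogeneous. If $|\tilde x-x|\le\varepsilon\le1/2$, then $\hat x=\tilde x/|\tilde x|$ lies within $2\varepsilon$ of $x$, and
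$$|f(\tilde x)-f(x)|\le(1+\varepsilon)|f(\hat x)-f(x)|+\varepsilon|f(x)|.$$
For $\varepsilon\le q/32$, Theorem 3 therefore acquires only an extra term $C\varepsilon^2\|f(X)\|^2$. In (5), the last term absorbs it. In (4), it is absorbed because $\|f(X)\|^2\le Cn\|f\|_{\mathcal H}^2$, and the packing bound $n^{1/d}\le C/q$ gives $n\le CE_d/q$. All results of Appendix A.3 follow as before.

The counterexamples use attacks on the sphere, so they remain valid with one change. A homogeneous function cannot be a nonzero constant along a ray. In Theorems 4(b) and 5(b), the conclusion $\mathcal L_\varepsilon(f_t)\to0$ is accordingly replaced by $\lim_t\mathcal L_\varepsilon(f_t)\le\varepsilon^2\mathcal L_\varepsilon(0)$.
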